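# Isotone target maps and the rigidity of Cholesky weighted centers in rank at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** C. B. Chua extended the target map of linear programming to symmetric cones by means of Cholesky factorizations. We ask how far this choice is forced. We consider continuous target maps that are bijective on every primal-dual strictly feasible region, preserve the eigenvalues of the complementarity product, and are *isotone*: at a fixed primal point, raising the ordered weights does not lower the dual slack. Up to a relabeling of the targets, these maps split over the simple summands of the cone. On a simple cone of rank at least three we determine all of them. They are parametrized by a finite-dimensional closed ball, and exactly two come from barriers: Chua's map and its primal-dual mirror image. On second-order cones of dimension at least three, by contrast, an infinite-dimensional family comes from barriers.

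2020 *Mathematics Subject Classification.* 90C25; 90C51; 17C37.

*Key words and phrases.* Symmetric cone programming; Target map; Weighted analytic center; Euclidean Jordan algebra.

## 1. Introduction

The subject of this paper is the choice of a target map for linear optimization over a symmetric cone. In linear programming, the component-wise product $(x,s)\mapsto xs$ identifies the primal-dual strictly feasible region with the positive orthant. The target-following methods of S. Mizuno [15] and of B. Jansen, C. Roos, T. Terlaky and J.-P. Vial [13] rest on this identification.

Substitutes for this product on non-polyhedral cones were studied by R. Monteiro and J.-S. Pang [16], R. Monteiro and P. Zanjácomo [17], J. Sturm and S. Zhang [19], and R. Hauser [9]. In general they do not identify the whole strictly feasible region with the cone. C. B. Chua obtained such an identification from weighted barriers built on Cholesky pivots, first for semidefinite programming [2, 3] and then, through $T$-algebras, for all symmetric cones [4]. He later recast these barriers as weighted sums over chains of faces, and so extended the construction to general convex cones [5]. For a recent approach with a different kind of target space, see [6].

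These works construct particular maps. We ask whether anything could have replaced the Cholesky factorization. Self-scaled barriers have been classified (see R. Hauser and O. Güler [10]), but we know of no classification of target maps.

We keep four properties that Chua's map shares with the map of linear programming:

1. it is continuous;
2. it is bijective on every strictly feasible region;
3. the weights are the eigenvalues of the complementarity product;
4. it is isotone, that is, for a fixed primal point and a fixed ordered Jordan frame, the dual slack is a nondecreasing function of the weights.

For real, complex or quaternionic Hermitian matrices of order $r\ge3$, the answer is as follows. Let $b$ be any $r\times r$ matrix, not necessarily Hermitian, with spectral norm $\|2b-I\|\le1$. Put $m=I+b(x-I)$ and take a Schur form
$$m\,sx\,m^{-1}=U(\Lambda+R)U^*,$$
where $\Lambda$ is diagonal and nonincreasing and $R$ is strictly upper triangular. Then $(x,s)\mapsto U\Lambda U^*$ has the four properties, and up to a relabeling of the targets no other map has them. For the exceptional cone the same holds in Jordan-algebraic form, with $b$ Hermitian (Theorems 3 and 4).

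Chua's map is the case $b=I$, and $b=0$ gives the same map with $x$ and $s$ interchanged. These are the only members that come from barriers, the only ones homogeneous in $x$, and the only scale-invariant ones (Theorem 5). The assumption $r\ge3$ is needed (Theorem 6). It follows that a map with the four properties can be primal-dual symmetric exactly when the cone is a product of half-lines and second-order cones (Corollary 1). See L. Tunçel [20] for the role of symmetry and scale invariance in interior-point methods.

We take the description by chains of faces from [5], and deduce surjectivity from properness in the spirit of [16]. Our use of rank-one perturbations recalls L.-K. Hua's geometry of matrices [12], and the differential equations that arise resemble those of W. Bertram's Liouville theorem [1].

Section 2 collects the algebraic facts that we need. Section 3 describes isotone target maps through their weighted centers and reduces the problem to simple cones. Section 4 constructs the ball of target maps, and Section 5 proves that it is complete. Second-order cones are treated in Section 6. Two algebraic lemmas are proved in Appendix A.

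## 2. Algebraic description of symmetric cones and their faces

2.1. **Jordan algebras.** The facts recalled here can be found in [7, 14]. Let $\mathfrak J$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Let $\mathcal K$ be its open symmetric cone, and write $x\preceq y$ for $y-x\in\overline{\mathcal K}$. Jordan frames are always ordered. With $\mathcal L_xy=x\circ y$, put
$$\mathcal Q_x=2\mathcal L_x^2-\mathcal L_{x^2},\qquad \mathcal D(a,h)=2\big(\mathcal L_{a\circ h}+[\mathcal L_a,\mathcal L_h]\big).$$
For Hermitian matrices, $\mathcal Q_xz=xzx$ and $\mathcal D(a,h)z=ahz+zha$.

The Lie algebra $\mathfrak g$ of $\operatorname{Aut}(\mathcal K)$ is spanned by the derivations of $\mathfrak J$ and the maps $\mathcal L_a$. If $u$ is invertible, then $\mathcal Q_u\in\operatorname{Aut}(\mathcal K)$. For $g\in\operatorname{Aut}(\mathcal K)$ and invertible $u$,
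$$\mathcal Q_{gx}=g\mathcal Q_xg^*,\qquad g\mathcal D(a,h)g^{-1}=\mathcal D(ga,g^{-*}h),\tag{2.1}$$
$$\mathcal D(a,z)h=\mathcal D(h,z)a=(\mathcal Q_{a+h}-\mathcal Q_a-\mathcal Q_h)z,\qquad \mathcal D(a,h)^*=\mathcal D(h,a),\tag{2.2}$$
$$\mathcal Q_u^{-1}\mathcal Q_{u+h}=\mathcal I+\mathcal D(u^{-1},h)+\mathcal Q_u^{-1}\mathcal Q_h.\tag{2.3}$$

An idempotent $q$, possibly zero, gives the Peirce decomposition $\mathfrak J=\mathfrak J_1(q)\oplus\mathfrak J_{1/2}(q)\oplus\mathfrak J_0(q)$. We have
$$\mathcal D(y,z)=\mathcal D(z,y)=0\qquad (y\in\mathfrak J_1(q),\ z\in\mathfrak J_0(q)).\tag{2.4}$$

Let $\lambda(x)$ be the nonincreasing vector of eigenvalues of $x$, and put $\lambda(x,s)=\lambda(\mathcal Q_{x^{1/2}}s)$ for $x,s\in\mathcal K$. This vector is symmetric in $x$ and $s$, and is unchanged by the scalings $(x,s)\mapsto(gx,g^{-*}s)$. Its entries have sum $\langle x,s\rangle$ and product $\det x\det s$.

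A simple algebra of rank $r\ge3$ consists of the Hermitian $r\times r$ matrices over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ (the *classical case*), or of the Hermitian $3\times3$ octonion matrices (the *exceptional case*). In such an algebra any two primitive idempotents are orthogonal to a common third, because their sum has rank at most two. Moreover, $\mathfrak J_0(y)$ is simple for each primitive idempotent $y$.

In every simple algebra the primitive idempotents span $\mathfrak J$ and form one orbit of the identity component of $\operatorname{Aut}(\mathfrak J)$.

**Lemma 1.** *A linear map of a simple algebra that has every primitive idempotent as an eigenvector is a scalar.*

*Proof.* The eigenvalue is a continuous function with finitely many values on a connected spanning set. □

2.2. **Faces and their centers.** The faces of $\overline{\mathcal K}$ are the sets $F_p=\overline{\mathcal K}\cap\mathfrak J_1(p)$ with $p$ idempotent, and $F_p\subseteq F_q$ if and only if $p\preceq q$. Define the *center of $F_p$ at $x\in\mathcal K$* by
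$$C(x,F_p)=(\mathcal Q_px)^{-1}=\nabla_x\log{\det}_p(\mathcal Q_px),$$
where the inverse and the determinant are those of $\mathfrak J_1(p)$.

The center is the only $s$ in the relative interior of $F_p$ with $\mathcal Q_sx=s$. Since $(\mathcal Q_{x^{1/2}}s)^2=\mathcal Q_{x^{1/2}}\mathcal Q_sx$, the centers at $x$ are exactly the elements $s$ for which $\mathcal Q_{x^{1/2}}s$ is idempotent. By (2.1),
$$C(g^{-*}x,gF)=g\,C(x,F)\qquad(g\in\operatorname{Aut}(\mathcal K)).\tag{2.5}$$

**Theorem 1** (Fundamental theorem of projective geometry)**.** *If $\mathfrak J$ is simple and $r\ge3$, then every automorphism of the lattice of faces that is continuous on the extreme rays is induced by an element of $\operatorname{Aut}(\mathcal K)$.*

*Proof.* The faces form the subspace lattice of a projective space of dimension $r-1$. In the classical case, continuous collineations are induced by linear maps or, over $\mathbb C$, also by conjugate-linear maps. For the octonion plane, see [8] and [18, Chapter 1]. □

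## 3. Weighted centers

A *strictly feasible region* is a set
$$\mathcal F=\{(x,s)\in\mathcal K\times\mathcal K:\ x-\hat x\in L,\ s-\hat s\in L^\perp\},$$
where $\hat x,\hat s\in\mathcal K$ and $L$ is any subspace of $\mathfrak J$.

**Definition 1.** A *target map* is a continuous map $\mathcal T:\mathcal K\times\mathcal K\to\mathcal K$ that sends every strictly feasible region bijectively onto $\mathcal K$ and satisfies $\lambda(\mathcal T(x,s))=\lambda(x,s)$. It is *normalized* if $\mathcal T(e,s)=s$ for all $s$.

Taking $L=\{0\}$ shows that for $x,w\in\mathcal K$ there is a unique $s=\sigma_w(x)$ with $\mathcal T(x,s)=w$. The *weighted center* of $\mathcal F$ with target $w$ is the solution in $\mathcal F$ of $s=\sigma_w(x)$. In linear programming, $\sigma_w(x)_i=w_i/x_i$.

By invariance of domain, the bijection $(x,s)\mapsto(x,\mathcal T(x,s))$ is a homeomorphism. Hence $\sigma_w(x)$ is continuous in $(w,x)$.

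**Definition 2.** A target map is *isotone* if $\sigma_w(x)\preceq\sigma_{w'}(x)$ whenever $w=\sum w_ic_i$ and $w'=\sum w_i'c_i$ in one Jordan frame, both sequences of weights are positive and nonincreasing, and $w_i\le w_i'$ for all $i$.

A target map *comes from barriers* if each $\sigma_w$ has the form $-\nabla f_w$. In that case the primal weighted center minimizes $\langle\hat s,x\rangle+f_w(x)$ over the primal strictly feasible set.

**Proposition 1.** *The isotone target maps correspond bijectively to the families $\sigma_p(x)$, indexed by idempotents $p$ and continuous in $(p,x)$, such that*

(i) *for each $x\in\mathcal K$, the map $p\mapsto\mathcal Q_{x^{1/2}}\sigma_p(x)$ is an order automorphism of the set of idempotents;*

(ii) *$\langle x-x',\sigma_p(x)-\sigma_p(x')\rangle\le0$ for all $p$ and all $x,x'\in\mathcal K$.*

*For $w=\sum w_ic_i$ with $w_1\ge\dots\ge w_r>w_{r+1}=0$, the correspondence is*
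$$\sigma_w(x)=\sum_{k=1}^r(w_k-w_{k+1})\,\sigma_{c_1+\dots+c_k}(x).\tag{3.1}$$

*Proof.* *(Necessity of (i).)* Let $\mathcal T$ be isotone. Fix $x$ and a frame $(c_i)$. Suppose that $w=\sum w_ic_i$ and $w'=w+tc_j$, with $t>0$, both have strictly decreasing weights. Put $a=\mathcal Q_{x^{1/2}}\sigma_w(x)$ and $a'=\mathcal Q_{x^{1/2}}\sigma_{w'}(x)$. Then $a'-a\succeq0$ has trace $t$.

Let $q_k$ and $q_k'$ be the spectral idempotents of $a$ and $a'$ for their $k$ largest eigenvalues. The spectral decomposition shows that $q_k$ is the unique maximizer of $\langle q,a\rangle$ over idempotents $q$ of rank $k$, and likewise for $q_k'$ and $a'$. Now
$$\langle q_k',a\rangle\ge\langle q_k',a'\rangle-t=\sum_{i\le k}w_i\quad(k\ge j),\qquad
\langle q_k,a'\rangle\ge\langle q_k,a\rangle=\sum_{i\le k}w_i'\quad(k<j).$$
Thus $q_k=q_k'$ for all $k$. Changing one weight at a time, we see that the frame $(c_i')$ of $a$ does not depend on the weights. By continuity, $\mathcal Q_{x^{1/2}}\sigma_w(x)=\sum w_ic_i'$ for all positive nonincreasing weights.

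Setting $\sigma_p=\sigma_{e+p}-\sigma_e$ gives (3.1). The map $w\mapsto\mathcal Q_{x^{1/2}}\sigma_w(x)$ is an eigenvalue-preserving bijection of $\mathcal K$. It therefore permutes both the elements $e+p$ and the frames. So the map in (i) is a bijection that permutes the maximal chains of idempotents, and (i) follows.

*(Necessity of (ii).)* Let $x\ne x'$. If $\langle x-x',\sigma_w(x)-\sigma_w(x')\rangle$ were zero, two pairs with target $w$ would lie in one region, with $L=\mathbb R(x-x')$. The unordered pairs of distinct points of $\mathcal K$ form a connected set, so this expression has constant sign. At $x'=2x$ it equals $-\frac12\operatorname{tr}w$. Apply this to $\sigma_{e+tp}=\sigma_e+t\sigma_p$ and let $t\to\infty$.

*(Sufficiency.)* Define $\sigma_w$ by (3.1). Only spectral idempotents of $w$ have nonzero coefficients, so $\sigma_w$ is well defined. It is continuous in $(w,x)$ because the set of frames is compact. By (i), $w\mapsto\sigma_w(x)$ is a bijection of $\mathcal K$ with $\lambda(x,\sigma_w(x))=\lambda(w)$. Its inverse $\mathcal T(x,\cdot)$ is jointly continuous by invariance of domain, and it is isotone by (i).

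The last term of (3.1) is $w_rx^{-1}$. With (ii), this gives $\langle x-x',\sigma_w(x)-\sigma_w(x')\rangle<0$ for $x\ne x'$. Hence $\mathcal T$ is injective on each region $\mathcal F$. As $\dim\mathcal F=\dim\mathfrak J$, the image $\mathcal T(\mathcal F)$ is open.

Suppose that $(x_j,s_j)\in\mathcal F$ and $\mathcal T(x_j,s_j)\to w\in\mathcal K$. The identity
$$\langle x_j,\hat s\rangle+\langle\hat x,s_j\rangle=\langle x_j,s_j\rangle+\langle\hat x,\hat s\rangle$$
bounds the sequence. Its limit points lie in $\mathcal F$, since $\det x_j\det s_j\to\det w>0$. Thus $\mathcal T(\mathcal F)$ is also closed in $\mathcal K$, and so equals $\mathcal K$. □

Re-indexing the family by the order automorphism $p\mapsto\sigma_p(e)$ turns any isotone target map into a normalized one. This replaces $\mathcal T$ by $\mathcal T(e,\cdot)^{-1}\circ\mathcal T$, so it only relabels the targets.

The next lemma turns the inequality (ii) into an identity. It is the source of the rigidity.

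**Lemma 2.** *For an isotone target map, if $\sigma_p(x)=C(x,F_q)$ and $x'\in\mathcal K\cap(x+\mathfrak J_0(q))$, then $\sigma_p(x')=\sigma_p(x)$.*

*Proof.* The center $z=C(x,F_q)$ is unchanged when $x$ moves along $\mathfrak J_0(q)$. Suppose first that $x'-x$ lies in the relative interior of $F_{e-q}$. By (ii),
$$0\le\langle x'-x,\sigma_p(x')\rangle\le\langle x'-x,z\rangle=0,$$
so $\sigma_p(x')\in F_q$. By (i), $\sigma_p(x')$ is the center at $x'$ of a face with the same rank as $F_q$. That face must be $F_q$, whence $\sigma_p(x')=z$.

In general, (i) gives an idempotent $p'$ with $\sigma_{p'}(x')=z$. For large $t$, the point $x''=x+t(e-q)$ differs from both $x$ and $x'$ by relative interior points of $F_{e-q}$. Hence $\sigma_p(x'')=z=\sigma_{p'}(x'')$, and $p=p'$. □

**Theorem 2.** *The normalized isotone target maps of $\mathcal K$ are exactly the direct sums of normalized isotone target maps of its simple summands.*

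*Proof.* Let $c$ be a primitive idempotent in a simple summand $\mathfrak J^a$. The element $\sigma_c(x)$ spans an extreme ray, depends continuously on $x$, and equals $c$ at $x=e$. It therefore stays in $\mathfrak J^a$. By Lemma 2, it depends only on the component $x^a$.

By (i), the face with center $\sigma_p(x)$ is generated by the elements $\sigma_c(x)$ with $c\preceq p$ primitive. The center of a direct sum of faces is the sum of their centers. Hence the family $\sigma_p$ is a direct sum of families on the summands.

Conditions (i) and (ii) hold for a direct sum if and only if they hold for each summand. Finally, (3.1) reads $\sigma_w=\int_0^\infty\sigma_{p(t)}\,dt$, where $p(t)$ is the spectral idempotent of $w$ for $(t,\infty)$. This formula respects direct sums. □

A summand of rank one has only the target map $xs$.

## 4. A ball of target maps

In Sections 4 and 5, $\mathfrak J$ is simple and $r\ge3$.

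4.1. **Construction.** In the exceptional case, let $\mathfrak B=\mathfrak J$. In the classical case, let $\mathfrak B=\mathbb F^{r\times r}$, and extend the earlier notation to $b\in\mathfrak B$ by
$$\mathcal Q_bz=bzb^*,\qquad \mathcal D(b,h)z=bhz+zhb^*.$$
In the exceptional case, a product written $aha$ means $\mathcal Q_ah$. The *central* elements of $\mathfrak B$ are the $\zeta e$, where $\zeta$ is complex if $\mathbb F=\mathbb C$ and real otherwise.

Let $\mathbb B$ be the set of $b\in\mathfrak B$ for which $2b-e$ has spectral norm at most one. This means $b+b^*-2bb^*\succeq0$ in the classical case, and $0\preceq b\preceq e$ in the exceptional case.

For $b\in\mathfrak B$, consider the Bergman operator (cf. [14])
$$\mathcal N_b(x)=\mathcal I+\mathcal D(b,x-e)+\mathcal Q_b\mathcal Q_{x-e}.$$
In the classical case it equals $\mathcal Q_m$ with $m=e+b(x-e)$. In the exceptional case, (2.3) gives
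$$\mathcal N_b(x)=\mathcal Q_b\mathcal Q_{x+b^{-1}-e}\qquad(b\text{ invertible}).\tag{4.1}$$
In both cases $\mathcal N_b(x)$ is a limit of elements of $\operatorname{Aut}(\mathcal K)$, so it belongs to this group whenever it is invertible. By (2.2) and (2.4), or directly for matrices, each primitive idempotent $y$ satisfies
$$\mathcal N_b(x+ty)z=\mathcal N_b(x)z\qquad(z\in\mathfrak J_0(y),\ t\in\mathbb R).\tag{4.2}$$

When $\mathcal N_b$ is invertible throughout $\mathcal K$, put
$$\sigma_p(x)=C\big(x,\mathcal N_b(x)^{-1}F_p\big).\tag{4.3}$$
By (2.5), this family is continuous in $(p,x)$ and smooth in $x$. It satisfies (i), and $\sigma_p(e)=p$.

**Lemma 3.** *Suppose that $\mathcal N_b$ is invertible on $\mathcal K$, with $\mathcal N_b(x)^{-1}\partial_h\mathcal N_b(x)=\mathcal D(b_x,h)$. Put $\tilde b=x^{1/2}b_xx^{1/2}$. Then (4.3) satisfies (ii) if and only if*
$$\|h_1\|^2+\langle h_{1/2},\mathcal D(\tilde b,h)q\rangle\ge0\tag{4.4}$$
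*for all $x\in\mathcal K$, all idempotents $q$, and all $h\in\mathfrak J$. The subscripts denote Peirce components with respect to $q$.*

*Proof.* Let $g=\mathcal Q_{x^{1/2}}$. Condition (ii) says that $\langle gh,\sigma_p(x+tgh)\rangle$ always has nonpositive derivative at $t=0$.

Define $q$ by $F_q=g\mathcal N_b(x)^{-1}F_p$. It ranges over all idempotents as $p$ does. With $X=\mathcal D(\tilde b,h)$, we have
$$M_t:=g\mathcal N_b(x)^{-1}\mathcal N_b(x+tgh)g^{-1}=\mathcal I+tX+O(t^2).$$
Applying (2.5) twice gives
$$g\sigma_p(x+tgh)=M_t^{-1}C\big(M_t^{-*}(e+th),F_q\big)=q-t\,(Xq+h_1-\mathcal Q_qX^*e)+O(t^2).$$
Every $X\in\mathfrak g$ satisfies $Xq-\mathcal Q_qX^*e=(Xq)_{1/2}$. This is immediate for $X=\mathcal L_a$. For a derivation it follows from $X^*e=0$ and $Xq\in\mathfrak J_{1/2}(q)$. Thus the derivative in question is the negative of the left side of (4.4). □

**Theorem 3.** *Let $\mathfrak J$ be simple with $r\ge3$. For every $b\in\mathbb B$, the family (4.3) defines a normalized isotone target map $\mathcal T_b$.*

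*Proof.* By Proposition 1, it suffices to check that $\mathcal N_b$ is invertible and that (ii) holds.

*(Classical case.)* With $m=e+b(x-e)$,
$$bm^*+mb^*=2bxb^*+(b+b^*-2bb^*).\tag{4.5}$$
If $m^*\eta=0$, then (4.5) gives $b^*\eta=0$, and so $\eta=m^*\eta=0$. Hence $m$ is invertible, and $b_x=m^{-1}b$. By (4.5) again,
$$\tilde b+\tilde b^*-2\tilde b\tilde b^*=x^{1/2}m^{-1}(b+b^*-2bb^*)m^{-*}x^{1/2}\succeq0.$$
Put $u=qhq$ and $v=(e-q)hq$. In the real Frobenius inner product, the left side of (4.4) is
$$\|u\|^2+2\langle v,\tilde b(u+v)\rangle.\tag{4.6}$$
This is at least $\|u\|^2+2\langle\tilde b^*v,u\rangle+2\|\tilde b^*v\|^2\ge0$.

*(Exceptional case.)* We have $\operatorname{Det}\mathcal Q_u=(\det u)^{18}$. By (4.1) and continuity in $b$,
$$\operatorname{Det}\mathcal N_b(x)=\det\big(e-b+\mathcal Q_{b^{1/2}}x\big)^{18}.$$
This is positive because $e-b+\mathcal Q_{b^{1/2}}x\succeq e-b+\lambda_r(x)b\in\mathcal K$.

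As (ii) is preserved under limits, we may assume that $b$ is invertible. Then $b_x=(x+b^{-1}-e)^{-1}$ by (4.1) and (2.3), so $0\preceq\tilde b\preceq e$. By (2.2) and (2.4),
$$\langle h_{1/2},\mathcal D(\tilde b,h)q\rangle=\langle\tilde b,\mathcal D(h_1+h_{1/2},q)h_{1/2}\rangle
=2\langle\tilde b,\mathcal Q_{h_{1/2}+h_1/2}\,q\rangle-\tfrac12\langle\tilde b,h_1^2\rangle.$$
The last expression is at least $-\frac12\|h_1\|^2$, which proves (4.4). □

4.2. **The two Cholesky maps.** Given $(x,s)$, let $g=\mathcal Q_{x^{1/2}}$ and write $gs=\sum\lambda_ic_i$ with $\lambda=\lambda(x,s)$. Put $\pi_k=\lambda_k-\lambda_{k+1}$, where $\lambda_{r+1}=0$, and $E_k=F_{c_1+\dots+c_k}$. By (2.5),
$$s=\sum_k\pi_kC(x,g^{-1}E_k),\qquad x=\sum_k\pi_kC(s,gE_k).\tag{4.7}$$
The first identity gives
$$\mathcal T_b(x,s)=\sum_k\pi_k\,C\big(e,\mathcal N_b(x)g^{-1}E_k\big).$$
For matrices, the faces $g^{-1}E_k$ correspond to the dominant invariant subspaces of $sx$. This yields the Schur form description in the introduction.

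Since $\mathcal N_0(x)=\mathcal I$ and $\mathcal N_e(x)=g^2$, the two identities (4.7) show that
$$\mathcal T_e(x,s)=\mathcal T_0(s,x).\tag{4.8}$$
Consequently, for a target $w$ with nonincreasing weights $w_k$ and partial sums $p_k$ of its frame, $\mathcal T_e(x,s)=w$ means
$$x=\nabla_s\sum_k(w_k-w_{k+1})\log{\det}_{p_k}(\mathcal Q_{p_k}s).$$
Leading principal minors are products of squared diagonal entries of the Cholesky factor. The sum is therefore the negative of the dual weighted barrier of [4], and $\mathcal T_e$ is Chua's target map.

## 5. Classification of target maps

Fix a normalized isotone target map $\mathcal T$. By (i) and Theorem 1, for each $x\in\mathcal K$ there is $\mathcal N(x)\in\operatorname{Aut}(\mathcal K)$ with
$$\sigma_p(x)=C(x,\mathcal N(x)^{-1}F_p)\quad\text{for all }p.$$
By Lemma 1, it is unique once we require $|\operatorname{Det}\mathcal N(x)|=1$. In particular, $\mathcal N(e)=\mathcal I$.

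**Lemma 4.** *The map $\mathcal N$ is continuous. If $y$ is a primitive idempotent and $x,x+ty\in\mathcal K$, then $\mathcal N(x)^{-1}\mathcal N(x+ty)$ acts on $\mathfrak J_0(y)$ as a positive scalar.*

*Proof.* Let $x_j\to x$, and let $g$ be a limit point of $\mathcal N(x_j)/\|\mathcal N(x_j)\|$. For primitive $c$ we have $\mathcal N(x_j)\sigma_c(x_j)\in\mathbb R_+c$, whence $g\sigma_c(x)\in\mathbb R_+c$. By Lemma 1, $g$ is a positive multiple of $\mathcal N(x)$. This proves continuity.

Let $z\in\mathfrak J_0(y)$ be a primitive idempotent, so that $y\in\mathfrak J_0(z)$. Lemma 2 with $q=z$ shows that $\mathcal N(x)$ and $\mathcal N(x+ty)$ send $z$ to the same ray. Now apply Lemma 1 to $\mathfrak J_0(y)$. □

**Lemma 5.** *The map $\mathcal N$ is real analytic.*

*Proof.* The logarithm of the scalar in Lemma 4 is
$$\phi(x,ty)=\log\|\mathcal N(x+ty)z\|-\log\|\mathcal N(x)z\|,$$
for any nonzero $z\in\mathfrak J_0(y)$. Since $r\ge3$, a single $z$ serves for any two primitive idempotents $y,y'$. Hence $\phi$ sums to zero around every parallelogram in $\mathcal K$ with sides parallel to $y$ and $y'$.

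Choose a basis $y_1,\dots,y_d$ of $\mathfrak J$ consisting of primitive idempotents. Let $U\subset\mathcal K$ be an open box in these coordinates. Let $\psi(x)$ be the sum of $\phi$ along the path from the midpoint of $U$ to $x$ that changes the coordinates one after another. Then $\psi$ is continuous, and the parallelogram rule gives
$$\phi(x,ty_i)=\psi(x+ty_i)-\psi(x).$$
Put $\mathcal M=\exp(-\psi)\mathcal N$. For $z\in\mathfrak J_0(y_i)$, the vector $\mathcal M(x)z$ is constant along $y_i$.

For a primitive idempotent $y$, the distribution $\kappa_y=\partial_y\log\|\mathcal Mz\|$ on $U$ does not depend on the nonzero element $z\in\mathfrak J_0(y)$. Choosing $z\in\mathfrak J_0(y)\cap\mathfrak J_0(y_i)$ gives $\partial_{y_i}\kappa_y=0$ for each $i$. So $\kappa_y$ is a constant. By Lemma 4,
$$\mathcal M(x+ty)z=\exp(t\kappa_y)\,\mathcal M(x)z\qquad(z\in\mathfrak J_0(y)).$$
Thus, for each $a\in\mathfrak J$, the continuous function $u(x)=\mathcal M(x)^*a$ solves the constant-coefficient system
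$$\langle\partial_yu-\kappa_yu,z\rangle=0\qquad(y,z\text{ orthogonal primitive idempotents}).\tag{5.1}$$

We claim that the principal symbol of this system is injective. Let $\xi,v\in\mathfrak J$ be nonzero, and fix one pair $(y,z)$. On the identity component of $\operatorname{Aut}(\mathfrak J)$, neither of the analytic functions $g\mapsto\langle\xi,gy\rangle$ and $g\mapsto\langle v,gz\rangle$ vanishes identically. Hence their product does not vanish identically, which is the claim.

Select finitely many pairs whose tensors $y\otimes z$ span the same space as those of all pairs. They give a subsystem $\mathcal Pu=0$ of (5.1) with injective symbol. Each component of $u$ is then annihilated by the scalar elliptic operator $\det(\mathcal P^*\mathcal P)$. Distribution solutions of a homogeneous elliptic equation with constant coefficients are real analytic [11, Theorem 8.6.1]. So $\mathcal M$ is analytic, and hence so is $\mathcal N=|\operatorname{Det}\mathcal M|^{-1/d}\mathcal M$. □

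We come to the main theorem. From now on, $X\equiv Y$ means $X-Y\in\mathbb R\mathcal I$.

**Theorem 4.** *Let $\mathfrak J$ be simple with $r\ge3$. Every normalized isotone target map equals $\mathcal T_b$ for exactly one $b\in\mathbb B$.*

*Proof.* *(A Riccati equation.)* Put $\Gamma_x(h)=\mathcal N(x)^{-1}\partial_h\mathcal N(x)\in\mathfrak g$. By Lemma 4, $\Gamma_x(y)$ is a scalar on $\mathfrak J_0(y)$ for every primitive idempotent $y$. Lemma A.1 gives a unique $b_x\in\mathfrak B$ with $\Gamma_x(h)\equiv\mathcal D(b_x,h)$ for all $h$. It depends linearly on $\Gamma_x$, and so smoothly on $x$.

For every $a\in\mathfrak B$,
$$[\mathcal D(a,h),\mathcal D(a,k)]=\mathcal D(aha,k)-\mathcal D(aka,h).$$
This is clear for matrices. In the exceptional case, differentiating (2.1) shows that the commutator equals $\mathcal D(2\mathcal Q_ah,k)-\mathcal D(a,\mathcal D(h,a)k)$. The last term is symmetric in $h$ and $k$, so antisymmetrizing gives the formula.

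Equality of the mixed derivatives of $\mathcal N$ reads
$$\partial_h\Gamma(k)-\partial_k\Gamma(h)+[\Gamma(h),\Gamma(k)]=0.$$
Hence $\Psi h=\partial_hb_x+b_xhb_x$ satisfies $\mathcal D(\Psi h,k)\equiv\mathcal D(\Psi k,h)$. By Lemma A.2,
$$\partial_hb_x=-b_xhb_x.\tag{5.2}$$

*(Integration.)* Let $b$ be the value of $b_x$ at $x=e$. Near $e$, the map $\mathcal N_b$ takes values in $\operatorname{Aut}(\mathcal K)$. By (4.2), the preceding argument applies to it as well, and gives a solution of (5.2) with the same value $b$ at $e$.

Uniqueness for ordinary differential equations, applied along rays from $e$, shows that the logarithmic derivatives of $\mathcal N$ and $\mathcal N_b$ differ by scalars near $e$. So $\mathcal N_b\mathcal N^{-1}$ is scalar near $e$. By Lemma 5,
$$\mathcal N_b(x)=\rho(x)\mathcal N(x)\qquad(x\in\mathcal K),$$
with $\rho$ analytic and $\rho(e)=1$.

By (4.2), if $\rho(x)=0$, then $\rho(x+ty)=0$ for every primitive idempotent $y$ and every $t$ with $x+ty\in\mathcal K$. Any two points of $\mathcal K$ are joined by finitely many such steps. Hence $\rho$ has no zeros and is positive. Thus $\mathcal N_b$ is invertible on $\mathcal K$, and the family of $\mathcal T$ is (4.3).

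*(The parameter lies in $\mathbb B$.)* In the exceptional case, $\mathcal N_b(te)=\mathcal Q_{e+(t-1)b}$ is invertible for all $t>0$. So the eigenvalues of $b$ lie in $[0,1]$.

In the classical case, (4.6) is nonnegative by Lemma 3. Given a vector $\eta$, choose a unit vector $\xi$ orthogonal to it, and take $q=\xi\xi^*$ and $h=\eta\xi^*+\xi\eta^*$. Then $u=0$ and $v=\eta\xi^*$, and we obtain $\operatorname{Re}\eta^*\tilde b\eta\ge0$. Hence $\tilde b+\tilde b^*\succeq0$, that is, $bm^*+mb^*\succeq0$. Letting $x\to0$ in (4.5) gives $b\in\mathbb B$.

*(Uniqueness.)* The map $\mathcal T_b$ determines $\mathcal N_b$ up to a scalar function. It therefore determines $\mathcal D(b,h)$ modulo scalars for all $h$, and so determines $b$ by Lemma A.1. □

Call a target map *scale invariant* if every scaling $(x,s)\mapsto(gx,g^{-*}s)$, with $g\in\operatorname{Aut}(\mathcal K)$, permutes its level sets.

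**Theorem 5.** *Let $\mathfrak J$ be simple with $r\ge3$. For a normalized isotone target map $\mathcal T$, the following are equivalent:*

(a) *$\mathcal T$ is Chua's map $\mathcal T_e$ or its mirror image $\mathcal T_0$;*

(b) *$\mathcal T$ comes from barriers;*

(c) *the target map $(x,s)\mapsto\mathcal T(s,x)$ is also isotone;*

(d) *$\mathcal T(\alpha x,s)=\alpha\mathcal T(x,s)$ for all $\alpha>0$;*

(e) *$\mathcal T$ is scale invariant.*

*Proof.* Assume (a). By (2.5), $\sigma_p(x)$ is the gradient of $\log\det_p(\mathcal Q_px)$ for $\mathcal T_0$, and of $-\log\det_p(\mathcal Q_px^{-1})$ for $\mathcal T_e$. This gives (b), and (4.8) gives (c). A level set of $\mathcal T_0$ has the form $\{s=\sum\pi_kC(x,G_k)\}$ for a fixed chain of faces $G_k$. So (2.5) and (4.8) give (e).

By (3.1), every isotone target map is positively homogeneous in its second argument. Hence (c) implies (d). If $\sigma_w=-\nabla f_w$, then $\langle x,\sigma_w(x)\rangle=\operatorname{tr}w$ gives $f_w(\alpha x)=f_w(x)-\operatorname{tr}w\,\log\alpha$. Thus $\sigma_w(\alpha x)=\sigma_w(x)/\alpha$, and (b) implies (d).

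It remains to deduce (a) from (d) or (e). Write $\mathcal T=\mathcal T_b$, and let $\propto$ denote equality up to a positive scalar function. We show in each case that $b$ is central and that
$$\mathcal N_b(2e)^{-1}\mathcal N_b(2x)\propto\mathcal N_b(x).\tag{5.3}$$

Under (d), $\mathcal N_b(2x)\propto\mathcal N_b(x)$. In particular $\mathcal N_b(2e)=\mathcal Q_{e+b}$ is scalar, and both assertions follow.

Under (e), the map $\mathcal T_b(gx,g^{-*}s)$ has the same level sets as $\mathcal T_b$, so its normalization is $\mathcal T_b$. By (2.5), this says that
$$g^*\mathcal N_b(ge)^{-1}\mathcal N_b(gx)g^{-*}\propto\mathcal N_b(x).$$
The choice $g=2\mathcal I$ gives (5.3). The choices $g\in\operatorname{Aut}(\mathfrak J)$ show that $b$ commutes with all unitary matrices or, in the exceptional case, is fixed by $\operatorname{Aut}(\mathfrak J)$. So $b$ is central.

For $b=\zeta e$, the left side of (5.3) is $\mathcal N_{\zeta'e}(x)$ with $\zeta'=2\zeta/(1+\zeta)$. By uniqueness of the parameter, $\zeta'=\zeta$. Hence $\zeta\in\{0,1\}$. □

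## 6. Second-order cones

Let $\mathfrak J=\mathbb R\times\mathbb R^n$, with $n\ge2$, be the simple algebra of rank two, so that $\mathcal K=\{(x_0,\bar x):x_0>|\bar x|\}$. Its primitive idempotents are $c_\omega=\frac12(1,\omega)$ with $|\omega|=1$.

Let $\varphi:\mathbb R^n\to\mathbb R$ be positively homogeneous with Lipschitz constant less than one. The element $a_\omega=(\varphi(\omega),\omega)$ has one positive and one negative eigenvalue, and so does $\mathcal Q_{x^{1/2}}a_\omega$. Let $\mu_\omega(x)$ be the positive eigenvalue of the latter.

**Theorem 6.** *For each such $\varphi$, the family*
$$\sigma_0=0,\qquad\sigma_{c_\omega}=\nabla\log\mu_\omega,\qquad\sigma_e(x)=x^{-1}$$
*defines a normalized isotone target map that comes from barriers. Distinct functions $\varphi$ give distinct maps. For $\varphi=0$, the map satisfies $\mathcal T(x,s)=\mathcal T(s,x)$.*

*Proof.* Let $c'$ be the idempotent belonging to the eigenvalue $\mu_\omega(x)$. If $z\succeq0$ and $z\succeq a_\omega$, then $\langle x,z\rangle\ge\langle c',\mathcal Q_{x^{1/2}}z\rangle\ge\mu_\omega(x)$. Equality holds for $z=\mu_\omega(x)\mathcal Q_{x^{-1/2}}c'$. Thus
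$$\mu_\omega(x)=\min\{\langle x,z\rangle:z\succeq0,\ z\succeq a_\omega\}.$$
The smooth function $\mu_\omega$ is therefore concave, and $\sigma_{c_\omega}(x)=\mathcal Q_{x^{-1/2}}c'$. This gives (ii), continuity, and $\sigma_{c_\omega}(e)=c_\omega$.

For (i), fix $x$ and a primitive idempotent $c'$, and put $z=\mathcal Q_{x^{-1/2}}c'$. Then $\sigma_{c_\omega}(x)=z$ if and only if a positive multiple of $a_\omega$ lies on the line $z+\mathbb Rx^{-1}$. Along this line, $a_0-\varphi(\bar a)$ increases strictly from $-\infty$ to $\infty$. So the line meets the graph of $\varphi$ exactly once. It does not pass through the origin, so exactly one $\omega$ qualifies. Proposition 1 now applies, and every $\sigma_w$ is a gradient by (3.1).

For all $x$, the plane spanned by $\sigma_{c_\omega}(x)$ and $x^{-1}$ contains $a_\omega$. If two functions that differ at $\omega$ gave the same map, this plane would always be $\operatorname{span}\{a_\omega,e\}$. That is impossible, since $\dim\mathfrak J\ge3$.

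Let $\varphi=0$. If the entries of $\lambda(x,s)$ are distinct, the leading idempotent $c_\omega$ of $\mathcal T(x,s)$ is determined by the point of trace zero on $s+\mathbb Rx^{-1}$. Hence $\omega$ is the direction of $x_0\bar s+s_0\bar x$, which is symmetric in $x$ and $s$. If the entries are equal, both $\mathcal T(x,s)$ and $\mathcal T(s,x)$ are the same multiple of $e$. □

**Corollary 1.** *A symmetric cone has an isotone target map with $\mathcal T(x,s)=\mathcal T(s,x)$ if and only if all its simple summands have rank at most two.*

*Proof.* Normalization preserves this symmetry, so Theorem 2 reduces the statement to simple cones. Rank one is trivial, and rank two is covered by Theorem 6. In higher rank, a symmetric map satisfies Theorem 5(c), and so equals $\mathcal T_0$ or $\mathcal T_e$. These two maps are distinct and are interchanged by (4.8), so neither is symmetric. □

## 7. Conclusion

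On a simple symmetric cone of rank at least three, the normalized isotone target maps form a ball of dimension $r^2$, $2r^2$, $4r^2$ or $27$. Only the two Cholesky maps come from barriers. Within this class, the triangular structure that $T$-algebras supply in [4] cannot be avoided.

Neither isotonicity nor the condition on eigenvalues can be dropped. Without isotonicity, the parameter $b$ may be any continuous $\mathbb B$-valued function of $\lambda(x,s)$. Without the condition on eigenvalues, the barriers $\langle w,x^{-1}\rangle$ give the further map $(x,s)\mapsto\mathcal Q_xs$.

We have not classified the maps in rank two, nor analyzed the iteration complexity of target following with the new maps $\mathcal T_b$.

## Appendix A. Two lemmas on the Lie algebra of the cone

Let $\mathfrak J$ be simple with $r\ge3$. In both the classical and the exceptional case, $\mathcal D(a,e)\equiv0$ if and only if $a$ is central. If $\zeta e$ is central and $c$ is a primitive idempotent, then $\mathcal D(\zeta e,c)\equiv0$ only for $\zeta=0$.

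In the classical case, $\mathfrak g=\{\mathcal D(a,e):a\in\mathfrak B\}$ and $\mathcal D(a,h)=\mathcal D(ah,e)$.

In the exceptional case we use the following standard facts; see [7, Section VI.3] and [8]. The derivations form the simple Lie algebra $\mathfrak f_4$. Those that annihilate a frame $(c_1,c_2,c_3)$ form a subalgebra $\mathfrak m\cong\mathfrak{so}(8)$, which acts faithfully on each off-diagonal Peirce space. Grouping the root spaces gives
$$\mathfrak g=\mathfrak m\oplus\mathcal D(\mathfrak J,c_1)\oplus\mathcal D(\mathfrak J,c_2)\oplus\mathcal D(\mathfrak J,c_3),\tag{A.1}$$
where $\mathfrak m$ is orthogonal to the other summands for the trace inner product.

**Lemma A.1.** *Let $\Gamma:\mathfrak J\to\mathfrak g$ be linear. Suppose that $\Gamma(y)$ acts as a scalar on $\mathfrak J_0(y)$ for every primitive idempotent $y$. Then there is a unique $b\in\mathfrak B$ with $\Gamma(h)\equiv\mathcal D(b,h)$ for all $h$.*

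*Proof.* We first show that $\Gamma(e)=\mathcal D(a,e)$ for some $a\in\mathfrak B$, and that for each frame there is a central element $\zeta e$ with
$$\Gamma(c_i)\equiv\mathcal D(a+\zeta e,c_i)\qquad(1\le i\le r).\tag{A.2}$$

*(Classical case.)* Choose $a$ with $\Gamma(e)=\mathcal D(a,e)$, and write $\Gamma(c_i)=\mathcal D(a_i,e)$. For $v\in\ker c_i$, the matrix $a_ivv^*+vv^*a_i^*$ is a multiple of $vv^*$, so $a_iv\in v\mathbb F$. Since $\dim\ker c_i\ge2$, the matrix $a_i$ acts on $\ker c_i$ as a central scalar. Subtracting this scalar, we get $\Gamma(c_i)\equiv\mathcal D(a_i,e)$ with $a_i=a_ic_i$.

By linearity, $\sum a_i=a+\zeta e$ with $\zeta e$ central. Multiplying on the right by $c_i$ gives $a_i=(a+\zeta e)c_i$, which is (A.2).

*(Exceptional case.)* The map $\mathcal D(u,c_i)$ annihilates $\mathfrak J_0(c_i)$ and sends $c_i$ to $2u\circ c_i$. By (2.4), it vanishes if it annihilates $c_i$.

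Subtract a scalar from $\Gamma(c_j)$ so that the result vanishes on $\mathfrak J_0(c_j)$, and decompose it by (A.1). Evaluation at $c_i$, for $i\ne j$, shows that its component in $\mathcal D(\mathfrak J,c_i)$ is zero. Its component in $\mathfrak m$ then vanishes on $\mathfrak J_0(c_j)$, and so is zero too. Thus
$$\Gamma(c_j)\in\mathbb R\mathcal I+\mathcal D(\mathfrak J,c_j).$$

It follows that $\Gamma(e)$ is orthogonal to the subalgebra $\mathfrak m$ of every frame. These subalgebras span a nonzero ideal of $\mathfrak f_4$, hence all of it. So $\Gamma(e)=2\mathcal L_a=\mathcal D(a,e)$ for some $a\in\mathfrak J$.

Now write $\Gamma(c_j)\equiv\mathcal D(a+u_j,c_j)$. Then $\sum\mathcal D(u_j,c_j)$ is a scalar $2\zeta\mathcal I=\sum\mathcal D(\zeta e,c_j)$. Since the sum (A.1) is direct, (A.2) follows.

*(Both cases.)* The number $\zeta$ in (A.2) is determined by any single member of the frame. Orthogonal primitive idempotents belong to a common frame, and any two primitive idempotents are orthogonal to a third. Hence $\zeta$ is the same for all frames, and $b=a+\zeta e$ works by linearity.

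For uniqueness, suppose that $\mathcal D(b,h)\equiv0$ for all $h$. Taking $h=e$ shows that $b$ is central, and taking $h$ primitive then gives $b=0$. □

**Lemma A.2.** *If $\Psi:\mathfrak J\to\mathfrak B$ is linear and $\mathcal D(\Psi h,k)\equiv\mathcal D(\Psi k,h)$ for all $h,k\in\mathfrak J$, then $\Psi=0$.*

*Proof.* In the classical case, let $h,k$ be distinct primitive idempotents. The matrix $(\Psi h)k-(\Psi k)h$ is central and has rank at most $2<r$, so it is zero. Applying it to a vector in $\ker h\setminus\ker k$ gives $(\Psi h)k=0$. As $k$ varies, we get $\Psi h=0$.

In the exceptional case, for primitive $h,k$ both operators annihilate $\mathfrak J_0(h)\cap\mathfrak J_0(k)\ne\{0\}$. So they are equal, and by bilinearity they are equal for all $h,k$. Taking $k=e$ gives
$$\mathcal L_{\Psi h}=\mathcal L_{(\Psi e)\circ h}+[\mathcal L_{\Psi e},\mathcal L_h].$$
The skew-adjoint part of this equation shows that $\Psi e$ lies in the center of $\mathfrak J$, say $\Psi e=\zeta e$. The self-adjoint part then gives $\Psi h=\zeta h$. The hypothesis becomes $\zeta[\mathcal L_h,\mathcal L_k]=0$ for all $h,k$, so $\zeta=0$. □
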